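# REPLAYING MISSO: A TIME–MEMORY–ACCURACY TRADE-OFF FOR INCREMENTAL SURROGATE OPTIMIZATION WITHOUT THE TABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental majorization-minimization methods such as MISO and MISSO keep a table with one entry for each of $n$ components. We ask what it costs to compute the same iterates when the entries are vectors in $\mathbb R^d$ and the table does not fit in memory. Fix the number of epochs, a memory of $n^\sigma d$ bits with $0<\sigma<1$, and an accuracy $\delta=n^{-p}$. Suppose that the entries are Lipschitz functions of the iterate and that the sampled indices and seeds can be reread. We show that $\tilde O(n\delta^{-\alpha})$ surrogate evaluations suffice for every sampling order, where

$$\alpha=\frac{2(1-\sigma)}{3+\sigma}.$$

Under uniform sampling this exponent is optimal. For $p\ge3/2$, $d\ge C\log n$ and all but a vanishing fraction of orders, every randomized algorithm with this memory needs $n^{1-4(1-\sigma)/3}\delta^{-\alpha}$ evaluations in the worst case. The lower bound holds for a single epoch, on smooth strongly convex problems, without Monte Carlo noise. In cyclic order, by contrast, $O(n)$ evaluations and $O(1)$ stored vectors suffice.

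## 1 INTRODUCTION

Consider the finite-sum problem

$$\min_\theta\ \mathcal L(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta).\tag{1}$$

The MISO method (Mairal, 2015) stores a majorizing surrogate of each $\mathcal L_i$. At every step it rebuilds one randomly chosen surrogate at the current point and minimizes the average. MISSO (Karimi et al., 2022) extends this scheme to surrogates estimated by Monte Carlo. With quadratic or exponential-family surrogates, the cost of a step does not depend on $n$. As in SAG (Le Roux et al., 2012), the price is a table of $n$ vectors.

Each vector is kept only so that it can be subtracted when its index is drawn again. It could instead be recomputed from the iterate at which it was built. That iterate depends on older entries, which would have to be recomputed in turn. **How much work does it take to run MISSO, unchanged, without storing its table?**

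Existing remedies for the memory cost change the algorithm. SVRG (Johnson & Zhang, 2013) uses a single snapshot, $k$-SVRG (Raj & Stich, 2018) uses a few, and SILAGE (Sokolov et al., 2026) reduces memory for nested sums. These methods produce different iterates. Woodworth & Srebro (2019) and Marsden et al. (2022) study the memory needed to minimize a convex function. We use their model of computation, but our target is the output of a given method.

Checkpointing (Griewank, 1992) trades memory for recomputation by storing a few complete states. Here one complete state is already too large. The closest lower bounds concern pebbling of layered graphs (Lengauer & Tarjan, 1982) and memory-hard hashing (Boneh et al., 2016; Ren & Devadas, 2016). There, a value is useless unless it is known exactly. MISSO's updates are Lipschitz and additive, so an algorithm can use approximate iterates, stored sums and subsampling. These possibilities determine the answer.

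Our contributions, for a fixed number of epochs and accuracy $\delta=n^{-p}$, are as follows.

- We give a method that replays any run with Lipschitz updates in $n^\sigma d$ bits and $\tilde O(n\delta^{-\alpha})$ evaluations. It combines buffered recomputation with ideas from multilevel Monte Carlo (Heinrich & Sindambiwe, 1999) and multilevel Picard iteration (E et al., 2021).
- We prove that no algorithm has a smaller exponent for typical uniformly sampled orders when $d\ge C\log n$. The proof borrows the layered counting of pebbling arguments and the union bound over memory states of Borodin & Cook (1982).
- We observe that if each epoch is a permutation, the cost is bounded by a polynomial in $n$ whose degree does not depend on $p$.

Section 2 describes the model and the method, and Section 3 states the results. The main proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The integer $E\ge1$ and the numbers $\kappa\ge1$, $\sigma\in(0,1)$ and $p>0$ are fixed. Constants may depend on them but not on $n$ or $d$, and $n$ is sufficiently large. We put $K=En$, $S=\lceil n^\sigma\rceil$, $\delta=n^{-p}$ and $\alpha=2(1-\sigma)/(3+\sigma)$.

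## 2 INCREMENTAL MINIMIZATION WITH LIMITED MEMORY

An *order* is a sequence $(i_1,\dots,i_K)\in\{1,\dots,n\}^K$. Label the initial entries by $u=1-n,\dots,0$, with $i_u=u+n$. For $t\ge1$, let $\tau(t)$ be the largest $u<t$ with $i_u=i_t$.

Once its Monte Carlo seed is fixed, entry $u$ is a function $\phi_u:\mathbb R^d\to\mathbb R^d$ of the current state. We take the starting point to be the origin.

**Algorithm 1: MISSO in table form.**

1. Set $y_u=\phi_u(0)$ for $u\le0$, and $\theta_0=\frac1n\sum_{u\le0}y_u$.
2. For $t=1,\dots,K$, set

$$y_t=\phi_t(\theta_{t-1}),\qquad D_t=y_t-y_{\tau(t)},\qquad\theta_t=\theta_{t-1}+D_t/n.\tag{2}$$

**H1.** Each $\phi_u$ is $\kappa$-Lipschitz, and $|\phi_u(0)|\le1$.

**H2.** The order and the seeds can be reread. Thus one *call* returns $\phi_u(\theta)$ for any chosen $u$ and $\theta$.

**Example 1: Quadratic surrogates.** Let $g_u$ be the gradient of $\mathcal L_{i_u}$, or a Monte Carlo average of sample gradients as in variational inference. Surrogates of curvature $L$ give (2) with $\phi_u(\theta)=\theta-g_u(\theta)/L$. If $g_u$ is $L$-Lipschitz and $|g_u(0)|\le L$, then H1 holds with $\kappa=2$.

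**Example 2: Latent data models.** For incremental EM in an exponential family, the state is the averaged sufficient statistic, and $\phi_u$ is an M-step followed by one E-step. H1 requires this composition to be Lipschitz for a fixed seed. This generally excludes simulated discrete latent variables.

**Replay algorithms.** A *replay algorithm* has $Sd$ bits of memory. It has free access to the order, a read-only random string and a counter of its calls. From these and its memory it chooses a call, receives the answer and overwrites its memory. Computation between calls is unrestricted.

For a given order, let $T^\star$ be the least number of calls with which a replay algorithm can output a point within $\delta$ of $\theta_K$, with probability at least $2/3$, for every family satisfying H1. With the full table, $n+K$ calls would suffice.

**The multilevel method.** We define random approximations $\theta^\ell=(\theta^\ell_t)_{0\le t\le K}$, beginning with $\theta^0\equiv0$. The *entries of level $\ell$* are $y^\ell_u=\phi_u(\theta^\ell_{u-1})$ for $u\ge1$, and $y_u^\ell=y_u$ for $u\le0$. Put

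$$D_t^\ell=y_t^\ell-y^\ell_{\tau(t)},\qquad\Delta_t^\ell=D_t^\ell-D_t^{\ell-1},$$

with $D^{-1}\equiv0$ and $D_t^\ell=0$ for $t>K$.

Let $N$ be the least power of two with $N\ge K$. A *block* is a dyadic interval of $\{1,\dots,N\}$. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into a family $\mathcal I(t)$ of blocks of distinct lengths.

Let $\Lambda=O(\log^2n)$ be a power of two, chosen in Appendix A. For a block $I$ of length $b$ and levels $0\le j<\ell$, put

$$w=\Lambda2^{\ell-j}\frac bN,\qquad s=\begin{cases}0&\text{if }w<1,\\ \min(b,w^2)&\text{if }w\ge1.\end{cases}\tag{3}$$

If $s>0$, cut $I$ into $s$ equal intervals and draw one uniform point in each. Call this sample $U(I,\ell,j)$. All draws are independent and are fixed by the random string. Define

$$Z_I^\ell=\frac1n\sum_{j<\ell:\ s>0}\ \frac bs\sum_{t\in U(I,\ell,j)}\Delta_t^j,\qquad\theta_t^\ell=\theta_0+\sum_{I\in\mathcal I(t)}Z_I^\ell.\tag{4}$$

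Let $m$ be a power of two of order $S/\log^2n$. A block is *long* if $b\ge N/m$, and *short* otherwise. There are fewer than $2m$ long blocks. A *request* asks for prescribed iterates or entries of one level, delivered one at a time in increasing order of time.

**Algorithm 2: Multilevel replay**, with $\ell_*=O(\log n)$ levels.

1. Compute $\theta_0$.
2. For $\ell=1,\dots,\ell_*$, request all entries of each level $j<\ell$. Accumulate and store $Z_I^\ell$ for all long blocks $I$.
3. Request the desired iterates of level $\ell_*$.

A request of level $0$ is served directly. A request of level $\ell\ge1$ is served as follows.

- For each short length $b$, list from left to right the blocks of that length needed by the request. Keep the values $Z_I^\ell$ of up to $m$ consecutive listed blocks in a buffer.
- To fill or refill this buffer, take each $j$ with $s>0$ in turn. Request the at most $2ms$ entries involved, first at level $j$ and then at level $j-1$ if $j\ge1$. Add their contributions to the buffer as they arrive.
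- Form each iterate by (4), and each entry by one call.

## 3 COMPLEXITY ANALYSIS

**Theorem 1.** *Under H1–H2, for every order and every $d\ge1$, Algorithm 2 runs in $Sd$ bits and makes at most $n\delta^{-\alpha}(\log n)^C$ calls. It produces estimates of $\theta_1,\dots,\theta_K$ in turn, each with root mean square error at most $\delta/2$.*

The lower bound already holds for MISO with exact quadratic majorants.

**Theorem 2.** *Let $J\ge2$ be an integer with $p>\frac12+(J-1)\frac{3+\sigma}4$. There are constants $c,C>0$ such that, with probability $1-o(1)$ over a uniformly random order, the following holds for all $d\ge C\log n$. For every replay algorithm making at most*

$$c\,n^{1+(J-2)(1-\sigma)/2}$$

*calls, there are $C^\infty$ functions with $\frac12I\preceq\nabla^2\mathcal L_i\preceq I$ and $|\nabla\mathcal L_i(0)|\le1$ such that, for $\phi_u(\theta)=\theta-\nabla\mathcal L_{i_u}(\theta)$, the output is within $\delta$ of $\theta_K$ with probability $o(1)$.*

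**Corollary 1.** *For $p\ge3/2$ and $d\ge C\log n$, a uniformly random order satisfies, with probability $1-o(1)$,*

$$n^{1-\frac43(1-\sigma)}\,\delta^{-\alpha}\ \le\ T^\star\ \le\ n\,\delta^{-\alpha}(\log n)^C.$$

*Proof.* The upper bound follows from Theorem 1 and Markov's inequality. For the lower bound, take the largest admissible $J$ in Theorem 2, which is at least $2$. Then $J(3+\sigma)/4\ge p-\frac12$, so $J(1-\sigma)/2\ge\alpha(p-\frac12)$. Finally, $\alpha/2<(1-\sigma)/3$. ∎

The ratio of the two bounds is at most a fixed power of $n$, whatever $p$ is. Hence $\alpha$ is the exact exponent of the accuracy. In particular, no polynomial number of calls suffices for all $p$, even for one epoch. Orders built from permutations behave differently.

**Proposition 1.** *Assume H1–H2. If each epoch is a permutation of $\{1,\dots,n\}$, then $T^\star\le n^{1+(E-1)(1-\sigma)}(\log n)^C$. If all epochs use the same permutation, then $O(E^2n)$ calls and $O(E)$ stored vectors suffice.*

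**Size of the Overhead:** With $\sqrt n\,d$ bits, the cost grows like $\delta^{-2/7}$. As $\sigma$ decreases to $0$, the exponent rises only to $2/3$. Taking $J=3$ shows that accuracy $n^{-5/2}$ already requires $\Omega(n^{(3-\sigma)/2})$ calls, which is superlinear for every $\sigma<1$.

**Origin of the Exponent:** Informally, cut time into stretches of $b=\sqrt{n/S}$ steps. During one stretch, entries of size $\nu$ can move the iterate unpredictably by $\nu\sqrt b/n$. A smooth component can turn this displacement into a new entry of comparable size. Following $S$ stretches requires $Sb=n/b$ old entries, scattered over a constant fraction of the earlier stretches. Each layer of detail therefore multiplies the work by $n/(bS)=b$ and the scale by $\sqrt b/n$. The exponent $\alpha$ solves $b=(n/\sqrt b)^\alpha$.

## 4 CONCLUSION

For Lipschitz updates and a fixed number of epochs, we determined the exponent at which computation can replace the table of uniformly sampled MISSO. The table is nearly free to remove in cyclic order. Under uniform sampling, every polynomial saving in memory has a cost that is polynomial in the inverse accuracy.

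The results concern reproducing iterates, and do not say that minimizing (1) is hard. They count surrogate evaluations and not arithmetic. The hard problems depend on the order. Removing that dependence, and closing the factor $n^{4(1-\sigma)/3}$ in Corollary 1, remain open.

## REFERENCES

D. Boneh, H. Corrigan-Gibbs, S. Schechter. Balloon hashing: A memory-hard function providing provable protection against sequential attacks. *ASIACRYPT*, 2016.

A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.*, 2021.

A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1992.

S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 1999.

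R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

B. Karimi, H.-T. Wai, E. Moulines, P. Li. Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. *ALT*, PMLR 167:606–637, 2022.

N. Le Roux, M. Schmidt, F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS*, 2012.

T. Lengauer, R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM*, 1982.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 2015.

A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

A. Raj, S. U. Stich. k-SVRG: Variance reduction for large scale optimization. arXiv:1805.00982, 2018.

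L. Ren, S. Devadas. Proof of space from stacked expanders. *TCC*, 2016.

I. Sokolov, L. Condat, P. Richtárik. SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums. arXiv:2606.15832, 2026.

B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

## A PROOF OF THEOREM 1

### A.1 Accuracy

Let $e_\ell=\max_{t\le K}e^{-8\kappa t/n}\|\theta_t^\ell-\theta_t\|_2$. By H1,

$$\|D_u^\ell-D_u\|_2\le2\kappa e^{8\kappa(u-1)/n}e_\ell,\qquad\text{so}\qquad\Big\|\frac1n\sum_{u\le t}(D_u^\ell-D_u)\Big\|_2\le\frac14e^{8\kappa t/n}e_\ell.\tag{5}$$

We prove by induction that $e_\ell\le4E\,2^{-\ell}$. Since $|\theta_0|\le1$ and $|D_u^0|\le2$, (5) gives $e_0\le1+2E+e_0/4$. Hence $e_0\le4E$.

Assume the claim below level $\ell$. Then $\|\Delta_u^j\|_2\le C_02^{-j}$ for all $j<\ell$, where $C_0=24\kappa Ee^{8\kappa E}$. Fix $I$ and $j$, and compare the corresponding term of (4) with $\frac1n\sum_{u\in I}\Delta_u^j$.

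- If $s=0$, the $L^2$ error is at most $\frac bnC_02^{-j}$, and $w<1$.
- If $s=b$, there is no error.
- Otherwise $s=w^2$. Given the lower levels, the $s$ subinterval estimates are independent and unbiased. The error is at most $\frac b{n\sqrt s}C_02^{-j}$.

In every case the error is at most

$$\frac b{nw}C_02^{-j}\le\frac{2EC_0}\Lambda2^{-\ell}.$$

We have $\sum_{j<\ell}\Delta^j=D^{\ell-1}$ and $|\mathcal I(t)|\le1+\log_2N$. Therefore (5) yields

$$e_\ell\le\frac{e_{\ell-1}}4+\ell(1+\log_2N)\frac{2EC_0}\Lambda2^{-\ell}.$$

The induction closes if $\Lambda\ge C_0\ell_*(1+\log_2N)$. Take $\ell_*=p\log_2n+O(1)$ large enough that $\|\theta_t^{\ell_*}-\theta_t\|_2\le\delta/4$ for all $t$.

### A.2 Number of calls

Put $\beta=\frac12-\frac\alpha4\in(0,1)$. To a request of level $\ell$ for at most $k$ items, where $m\le k\le2N$, assign the weight

$$\Phi(\ell,k)=n\,2^{\alpha\ell}(k/n)^\beta.$$

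The request itself makes at most $k=O(\Phi(\ell,k))$ calls. We bound the total weight of its subrequests, writing $\lesssim$ for inequality up to a fixed power of $\log n$.

Fix a short length $b$ and a level $j$ with $s>0$, and put $q=N/(bm)>1$. At most $\min(k,N/b)$ blocks of length $b$ are needed. The number of times the buffer is filled is thus at most

$$\lceil\min(k/m,q)\rceil\le2(k/m)^\beta q^{1-\beta}.$$

Each filling makes at most two subrequests for this $j$, each of weight at most $\Phi(j,2ms)$. Since $s\le w^2$, (3) gives

$$2^j\le\frac{\Lambda2^\ell}{mq\sqrt s}.\tag{6}$$

The total weight for the pair $(b,j)$ is therefore

$$\lesssim n(k/n)^\beta2^{\alpha j}q^{1-\beta}s^\beta\ \lesssim\ \Phi(\ell,k)\,m^{-\alpha}q^{1-\beta-\alpha}s^{\beta-\alpha/2}.$$

The exponents of $q$ and $s$ both equal $\frac12-\frac{3\alpha}4$, which is positive. Also $qs\le qb=N/m$. So the factor multiplying $\Phi(\ell,k)$ is at most

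$$m^{-\alpha}(N/m)^{1/2-3\alpha/4}\lesssim n^{(1-\sigma)/2-\alpha(3+\sigma)/4}=1.$$

There are $O(\log^2n)$ pairs $(b,j)$, so all subrequests together have weight $\lesssim\Phi(\ell,k)$.

By (6), every subrequest has $2^{\ell-j}\ge m/\Lambda\ge n^{\sigma/2}$. The recursion therefore has bounded depth, and the full cost of a request is $\lesssim\Phi(\ell,k)$. Steps 2 and 3 issue $O(\log^2n)$ requests, each of weight $O(n2^{\alpha\ell_*})=O(n\delta^{-\alpha})$. Step 1 makes $n$ calls.

### A.3 Memory and rounding

The long blocks of all levels and the buffers of all active requests occupy $O(m\log n)$ vectors. A request is determined by the order, the random string and its position in the recursion. Recording that position takes $O(\log n)$ bits.

In (4), the absolute coefficients of the entries of any one level sum to at most $8E$. Hence the largest norm $x_\ell$ of a vector formed at level $\ell$ satisfies $x_\ell\le C+C\sum_{j<\ell}(1+x_j)$.

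Suppose that every stored vector is rounded with error at most $\eta$. The largest deviation $x'_\ell$ from exact arithmetic then satisfies $x'_\ell\le n^C\eta+C\sum_{j<\ell}x'_j$. As $\ell_*=O(\log n)$, all norms are at most $n^{O(1)}$ and all deviations are at most $n^{O(1)}\eta$. An inverse polynomial $\eta$ keeps the deviations below $\delta/4$.

A ball of polynomial radius has an $\eta$-net with $n^{O(d)}$ points, so each vector takes $O(d\log n)$ bits. The total is $O(md\log^2n)$, which is at most $Sd$ when the constant in $m$ is small enough. ∎

## B PROOF OF THEOREM 2

### B.1 Structure of a random order

Put

$$b=\lceil n^{(1-\sigma)/2}\rceil,\qquad R=\lfloor K/(8Jb)\rfloor,\qquad r=8JS.$$

Then $Sb^2\ge n$, $R/r\asymp b$ and $rb\asymp n/b$.

For $1\le j\le J$, the *window* $W_j$ consists of the $(2R+1)b$ steps following $\lfloor(j-1)K/J\rfloor$. Consecutive windows are $\Omega(n)$ steps apart. Cut each window into runs of $b$ steps, called alternately *gaps* and *platforms*, beginning and ending with a gap.

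A *visit* to index $i$ is a step $t\ge1$ with $i_t=i$. For $j<J$, a *link of level $j$* is an index with exactly two visits, the first on a platform of $W_j$ and the second in a gap of $W_{j+1}$. It *starts* on that platform and *ends* in that gap. A link of level $J$ is an index whose only visit is on a platform of $W_J$.

**Lemma 1.** *There are constants $0<\gamma<1$ and $0<\gamma'<\gamma/(2E)$ such that, with $h=\lfloor\gamma b/2\rfloor$, the following hold with probability $1-o(1)$.*

*(a) There are at least $\gamma n$ links of level $J$, and at least $\gamma n$ first visits between any two consecutive windows.*

*(b) For $j<J$, at least $2h$ links of level $j$ end in each gap of $W_{j+1}$.*

*(c) For $j<J$, fewer than $rh$ links join any set of at most $\gamma'R$ platforms of $W_j$ to any $r$ gaps of $W_{j+1}$.*

*Proof.* Let $V$ be the set of all steps, or of all steps outside one gap. Let $P\subset V$ have $\Omega(n)$ elements. Count the steps of $P$ whose index occurs at no other step of $V$. This count has mean at least $|P|(1-1/n)^K=\Omega(n)$, and changes by at most $2$ when one draw changes. By the bounded differences inequality, it is $\Omega(n)$ except with probability $e^{-\Omega(n)}$. This gives (a).

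For (b), let $V$ exclude the gap and let $P$ be the union of the platforms of $W_j$. We obtain a set of $\Omega(n)$ indices that is independent of the draws in the gap. The number of its elements drawn exactly once in the gap has conditional mean $\Omega(b)$. The same inequality shows that this number is $\Omega(b)$ except with probability $e^{-\Omega(b)}$. A union bound over the gaps gives (b).

For (c), fix the platforms and gaps and condition on the draws before $W_{j+1}$. Each of the $rb$ draws in the gaps independently repeats an index from those platforms with probability at most $\gamma'E$. So $rh$ repetitions have probability at most $2^{rb}(\gamma'E)^{rh}$. There are at most $2^{2R+1}\le2^{Erb}$ choices of platforms and gaps. Since $h\ge\gamma b/3$, a small $\gamma'$ makes the total at most $2^{-rb}$ for each $j$. ∎

From now on, fix an order satisfying Lemma 1.

### B.2 The hard problem

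Split $\theta$ into a scalar $\theta^{[0]}$ and parts $\theta^{[1]},\dots,\theta^{[J]}$ of dimension $d'=\lfloor(d-1)/J\rfloor$. Any remaining coordinates stay zero along the run. Choose $C$ so that $d'\ge2J\log n$, and note that $d\le2Jd'$.

A *Gaussian of size $s$* is a Gaussian vector in $\mathbb R^{d'}$ with covariance $(s^2/d')I$. For such a vector $X$ and any point $x$,

$$\mathbb P(|X-\mathbb EX|>2s)\le e^{-d'/2},\qquad\mathbb P(|X-x|\le s/5)\le(\sqrt e/5)^{d'}\le e^{-d'}.\tag{7}$$

The first bound is Gaussian concentration. The second multiplies the maximal density by the volume of the ball.

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. There is $C_\chi\ge1$ such that $x\mapsto\langle v,x\rangle\chi(|x|/\rho)$ has Hessian norm at most $C_\chi|v|/\rho$ in every dimension. Set

$$\epsilon=\frac1{800E},\qquad\rho_1=\frac{\epsilon\gamma}4,\qquad\nu_j=\frac{\epsilon\rho_j}{2C_\chi},\qquad\rho_{j+1}=\frac{\nu_j\sqrt h}{10n}.\tag{8}$$

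For each link $i$ of level $j$, draw an independent centered Gaussian $v_i$ of size $\nu_j$ in part $j$.

**Reference trajectory.** Let $\mathbf e$ be the unit vector of coordinate $0$. Define $\bar\theta_t$ by the recursion (2), with initial entries $\mathbf e/2$ and new entry $\epsilon\bar\theta_{t-1}+\mathbf e/2$ at step $t$. If $t$ is the first visit to a link $i$, add $v_i$ to that entry.

The coordinate $c_t=\bar\theta_t^{[0]}$ is deterministic. By induction it is nondecreasing from $c_0=\frac12$, and it rises by at least $\epsilon/(2n)$ at each first visit. By Lemma 1(a), it rises by at least $2\rho_1$ between consecutive windows.

Part $j$ is linear in the vectors of level $j$:

$$\bar\theta_t^{[j]}=\sum_i\omega_{t,i}v_i.$$

Call a link *live* from its first visit until just before its second, if there is one. For scalars $x=(x_i)$ indexed by the links of level $j$, the response $\xi_t=\sum_i\omega_{t,i}x_i$ satisfies

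$$\xi_t=\frac1n\sum_{i\text{ live at }t}x_i+F_t,\qquad F_t=\frac\epsilon n\sum_u\xi_{u-1}.\tag{9}$$

The last sum is over the at most $n$ steps $u\ge1$ whose entries are in the table at time $t$. Hence $\max_t|\xi_t|\le2\|x\|_1/n$, and

$$|F_t|\le\frac{2\epsilon\|x\|_1}n,\qquad|F_t-F_{t-1}|\le\frac{4\epsilon\|x\|_1}{n^2}.\tag{10}$$

Also $0\le\omega_{t,i}\le2/n$, and $\omega_{t,i}\ge1/n$ while $i$ is live. In particular, $\bar\theta_t^{[j]}$ has size at most $2\nu_j/\sqrt n$.

**Centers.** Fix $j<J$. Number the platforms of $W_{j+1}$ by $a=1,\dots,R$, and let $t_a$ be the step just before platform $a$. Draw independent centered Gaussians $g_1,\dots,g_R$ of size $\rho_{j+1}/12$. The *center* of platform $a$ is

$$z_a=\bar\theta_{t_a}^{[j]}+\zeta_a,\qquad\zeta_a=g_1+R^{-1/2}(g_2+\dots+g_a).$$

The random walk $\zeta$ will conceal the feedback term $F$. Let $G_j$ be the collection of these $g_a$ and the $v_i$ of level $j$. Let $G_J$ consist of the $v_i$ of level $J$. The collections $G_1,\dots,G_J$ are independent.

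**Components.** For a link $i$ of level $j$ that starts at step $u$ on platform $a$, define

$$d_i(\theta)^2=|\theta^{[0]}-c_{u-1}|^2+|\theta^{[j-1]}-z_a|^2+|\theta^{[j]}|^2,$$

omitting the middle term if $j=1$. Put $\psi_i(\theta)=\langle v_i,\theta^{[j]}\rangle\chi(d_i(\theta)/\rho_j)$. For indices that are not links, put $\psi_i=0$. The components are

$$\mathcal L_i(\theta)=\frac{1-\epsilon}2|\theta|^2-\frac12\theta^{[0]}-\psi_i(\theta),$$

so that $\theta-\nabla\mathcal L_i(\theta)=\epsilon\theta+\mathbf e/2+\nabla\psi_i(\theta)$.

**Lemma 2.** *With probability $1-o(1)$, these functions satisfy the conditions of Theorem 2, and $\theta_t=\bar\theta_t$ for all $t$.*

*Proof.* Apply (7) to $O(n)$ vectors. With probability $1-o(1)$, at every level,

$$|v_i|\le2\nu_j,\qquad|\bar\theta_t^{[j]}|\le4\nu_j/\sqrt n,\qquad|\zeta_a|\le\rho_{j+1}/4.$$

Then $\|\nabla^2\psi_i\|\le\epsilon$, which gives the Hessian bounds.

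Let $i$ be a link of level $j$ that starts at step $u$. At the origin, and just before a second visit to $i$, coordinate $0$ differs from $c_{u-1}$ by more than $\rho_1\ge\rho_j$. So $\nabla\psi_i$ vanishes there. In particular, $|\nabla\mathcal L_i(0)|=\frac12$.

If $j\ge2$, no link of level $j-1$ is visited on the platform of $i$. Along that platform, part $j-1$ therefore moves by at most

$$b\cdot\frac{2\epsilon}n\cdot\frac{4\nu_{j-1}}{\sqrt n}=o(\rho_j).$$

For every $j$ we thus have $d_i(\bar\theta_{u-1})\le\rho_j/4+o(\rho_j)<\rho_j/2$, and so $\nabla\psi_i(\bar\theta_{u-1})=v_i$. The two recursions agree by induction on $t$. ∎

### B.3 Few centers can be remembered or guessed

**Lemma 3.** *Fix $j<J$, a platform $a$ of $W_{j+1}$, and $h$ links ending in each of its two adjacent gaps. Condition on all other $v_i$ of level $j$ and on all other centers of $W_{j+1}$. Then $z_a$ is a Gaussian of size at least $5\rho_{j+1}$.*

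*Proof.* The $d'$ coordinates are independent copies of one scalar Gaussian system. We find a shift of that system which moves $z_a$ and fixes everything conditioned on.

Shift $v_i$ by $x_i$, where $x_i=-1$ for the chosen links of the left gap, $x_i=1$ for those of the right gap, and $x_i=0$ otherwise. The first term of (9) equals $h/n$ at $t_a$, and vanishes at every $t_{a'}$ with $a'\ne a$.

Also shift $g_1$ by $-F_{t_1}$, and $g_{a'}$ by $-\sqrt R\,(F_{t_{a'}}-F_{t_{a'-1}})$ for $a'\ge2$. This cancels the feedback at every center. So $z_a$ moves by $h/n$, and no other center moves.

We have $\|x\|_1=2h$, $t_{a'}-t_{a'-1}=2b$ and $2Rb\le En$. By (10), the squared shifts of the $g$'s sum to at most

$$(4\epsilon h/n)^2+(2Rb)^2(8\epsilon h/n^2)^2\le80\epsilon^2E^2h^2/n^2.$$

Linear observations of a standard Gaussian vector leave its component along any unobserved direction untouched. The conditional size $s$ of $z_a$ therefore satisfies

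$$\frac1{s^2}\le\frac{n^2}{h^2}\left(\frac{2h}{\nu_j^2}+\frac{80\epsilon^2E^2h^2/n^2}{(\rho_{j+1}/12)^2}\right)\le\frac1{50\rho_{j+1}^2}+\frac1{50\rho_{j+1}^2},$$

where the last step uses (8). ∎

Fix the algorithm's random string, and suppose that it makes $T\le n^J$ calls. A call to a link $i$ of level $j$ at a point $\theta$ *hits* that link, and its starting platform, if $d_i(\theta)\le\rho_j$. A call that does not hit is answered as if $\psi_i=0$.

Consider an interval of consecutive calls, and count hits only from its beginning. We use the following terms for the window $W_{j+1}$, where $j<J$.

- A gap is *open* once $h$ distinct links ending in it have been hit.
- A platform is *known* once it has been hit or is adjacent to an open gap.
- A *surprise* is a hit on a platform that was not yet known.

**Lemma 4.** *With probability $1-o(1)$, for each $j<J$, every interval of the run contains fewer than $r$ surprises in $W_{j+1}$.*

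*Proof.* Fix $j$ and condition on all collections except $G_j$. The components depend on $G_j$ only through the $v_i$ of level $j$ and the centers of $W_{j+1}$. Whether a given call hits a link of level $j$ does not depend on $G_j$.

Start the algorithm at a fixed call number from a fixed memory state. Fix also a set $Q$ of $r$ call numbers, and define an auxiliary run by these rules.

- Disclose $v_i$ when a link $i$ of level $j$ is hit. Disclose $z_a$ when platform $a$ becomes known.
- At a call outside $Q$ to a link starting on an unknown platform of $W_{j+1}$, answer as if $\psi_i=0$ and record no hit.
- At a call in $Q$ to such a link, declare its platform $a$ known and answer truthfully. Call this step *lucky* if the queried point satisfies $|\theta^{[j]}-z_a|\le\rho_{j+1}$.
- Answer all other calls truthfully.

The auxiliary run sees $G_j$ only through disclosed vectors. These are linear observations, each chosen on the basis of earlier ones. The conditional law of $G_j$ is thus the Gaussian law obtained by treating the observations as fixed in advance.

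Each gap adjacent to an unknown platform has at least $h$ undisclosed links, by Lemma 1(b). Lemma 3 and (7) show that each step in $Q$ is lucky with conditional probability at most $e^{-d'}$.

If the first $r$ surprises of the true run from this state occur at $Q$, then the two runs agree up to the last of them, and all $r$ steps are lucky. This has probability at most $e^{-d'r}$.

Now sum over $Q$, the starting call, $j$, and all $2^{Sd}$ memory states. This covers the state actually reached, however it depends on the problem. Using $\log T\le d'/2$, $d\le2Jd'$ and $r=8JS$, the total is at most

$$JT\,2^{Sd}(Te^{-d'})^r\le J\exp(d'/2+2JSd'-4JSd')=o(1).\qquad∎$$

### B.4 Counting the calls

**An accurate run hits many platforms of $W_J$.** Condition on $G_1,\dots,G_{J-1}$, and disclose each $v_i$ of level $J$ when it is hit. At the end of the run, the undisclosed vectors still have their original independent laws.

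Suppose that fewer than $\gamma n/2$ links of level $J$ were hit. Then at least $\gamma n/2$ were not, and each has $\omega_{K,i}\ge1/n$. So $\bar\theta_K^{[J]}$ is conditionally Gaussian of size at least

$$\nu_J\sqrt{\frac\gamma{2n}}\asymp n^{-1/2-(J-1)(3+\sigma)/4}.$$

By the hypothesis on $p$, this exceeds $5\delta$. By (7), the output is then within $\delta$ of $\bar\theta_K$ with conditional probability at most $e^{-d'}$.

Each platform starts at most $b$ links. Outside an event of probability $o(1)$, an accurate run therefore hits at least $\gamma n/(2b)>\gamma'R$ platforms of $W_J$.

**Each window multiplies the work.** Assume the conclusion of Lemma 4. Take an interval that hits more than $\gamma'R$ platforms of $W_{j+1}$. A call hits at most one platform, so the interval can be cut into

$$H=\lfloor\gamma'R/(3r)\rfloor\asymp b$$

disjoint intervals, each hitting at least $3r$ distinct platforms of $W_{j+1}$.

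Each piece has fewer than $r$ surprises. So more than $2r$ of its platforms are adjacent to gaps opened within the piece. A gap is adjacent to at most two platforms, so the piece opens at least $r$ gaps. It thus hits at least $rh$ distinct links of level $j$ that end in $r$ gaps. By Lemma 1(c), it hits more than $\gamma'R$ platforms of $W_j$.

Apply this for $j=J-1,\dots,1$. We obtain $H^{J-1}$ disjoint intervals with at least $rh$ calls each. Hence

$$T\ge H^{J-1}rh\asymp nb^{J-2}\asymp n^{1+(J-2)(1-\sigma)/2}.$$

For $c$ small enough, an algorithm within the budget of Theorem 2 is therefore within $\delta$ of $\bar\theta_K$ with probability $o(1)$, uniformly over its random string. Average over that string and condition on the event of Lemma 2. Some problem in this event has success probability $o(1)$. ∎

## C PROOF OF PROPOSITION 1

Round each entry and iterate of Algorithm 1 to $O(d\log n)$ bits. By the discrete Gronwall inequality, this can be done so that the final iterate changes by at most $\delta$. We reproduce the rounded run exactly.

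Compute the epochs in turn, storing the iterate at the start of each. Let $P_e$ be a procedure that delivers the entries of epoch $e$ in order, and let $T_e$ be its number of calls. The initial entries can be recomputed directly, so $T_1\le2n$.

For $e>1$, take $m\asymp S/\log n$. Before each group of $m$ steps, run $P_{e-1}$ once and keep the $m$ entries about to be removed. This uses $O(Em)$ vectors, which fit in $Sd$ bits for a suitable constant in $m$. It gives $T_e\le n+\lceil n/m\rceil T_{e-1}$, and the first claim follows.

If all epochs use the same permutation, $P_{e-1}$ delivers its entries in exactly the order in which $P_e$ removes them. A single copy of $P_{e-1}$ can then run alongside $P_e$. Hence $T_e\le n+T_{e-1}$, and the whole computation uses $O(E^2n)$ calls and $O(E)$ vectors. ∎
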